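\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\one{\mathbf{1}}
\def\Bin{\mathrm{Bin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}

\begin{document}

\title{On Bootstrap Percolation in Regular Directed Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amini \cite{Amini} computed the final proportion of fired neurons for bootstrap percolation with quorum $\Omega$ on a random directed network. We ask when expansion can replace the randomness, for locally tree-like digraphs with all in- and out-degrees equal to $d>\Omega\ge2$. Even the optimal second singular value, $2\sqrt{d-1}+o(1)$, is not always enough. There are such optimal expanders on which every positive stimulus fires almost all neurons if and only if $\Omega\le 1+\sqrt{d-1}$. For large $d$ and $\Omega\le d/2$ there is a second transition, at $\Omega=(1+o(1))d/\ln d$. Above it, optimal expansion forces Amini's formula at every non-critical stimulus, and below it there are counterexamples. More generally, we find the expansion that the formula requires: exactly in the limit of a weak stimulus and, for $\Omega\le d/2$, asymptotically in $d$ at every subcritical stimulus.
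\end{abstract}

\section{Introduction}

When a culture of neurons is stimulated electrically, its response jumps to almost full activation as the stimulus crosses a critical value \cite{BSMT}. Cohen et al.\ \cite{Cohen} explained the jump by bootstrap percolation on a directed network, and Amini \cite{Amini} proved their mean-field formula for the final activity in the directed configuration model. The formula reflects only the local structure of the network, which is that of a tree. Its proof uses the randomness of the whole wiring. We study, for regular networks, how far this hypothesis can be weakened to a deterministic one, namely a spectral gap. We construct expanders on which the formula fails, and we prove that it holds beyond the range of the construction.

Similar formulas are known for other random graphs (see for example \cite{BP,ACM,DMP}). For general locally convergent graphs, Dhara, Pandey and Schulman \cite{DPS} show that the local prediction is correct exactly when few vertices change state after a large bounded time. That is the property which has to be decided here. For the giant component of ordinary percolation on regular graphs of large girth, any spectral gap makes the local prediction correct \cite{KLS}. Bootstrap percolation is more fragile. Tlusty and Eckmann \cite{TE} argue that rare nuclei ignite large metric networks, and Balogh, Peres and Pete \cite{BPP} note that the non-amenable Cayley graph $\mathbb Z^2*\mathbb Z$ has critical probability zero under the $2$-neighbour rule. These graphs have many short cycles or poor expansion. On expanders and graphs of large girth, earlier work bounds the size of contagious sets and the order of the critical probability \cite{CFKR,Zeh}. We know of no earlier spectral condition that gives the exact final size, and of no earlier counterexample with optimal expansion.

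We use the model of \cite{Amini}. Let $G=(V,E)$ be a digraph on $n$ vertices, and let $A_{vu}$ be the number of edges $u\to v$. We call the tails of the edges entering $v$, counted with multiplicity, the \emph{inputs} of $v$. Each vertex is independently a \emph{seed} with probability $\alpha\in(0,1)$, and the seeds fire at time $0$. A vertex has fired by time $t+1$ if it is a seed or if at least $\Omega$ of its inputs have fired by time $t$. We write $\Phi_n(\alpha)$ for the expected proportion of vertices that eventually fire.

\subsection{Notation and definitions}

Throughout, $2\le\Omega<d$ are integers that do not depend on $n$. A digraph is \emph{$d$-regular} if all in- and out-degrees equal $d$. Loops and parallel edges are allowed, although our examples have none. Balls and girth refer to the underlying undirected graph. Let $e(P,Q)$ be the number of edges from $P$ to $Q$. Let $\sigma(G)$ be the second singular value of $A$, that is, its norm on the space $\one^\perp$ of vectors with sum zero.

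Fix $\sigma\in[2\sqrt{d-1},d)$. We consider sequences $(G_n)$, where $G_n$ has $n$ vertices and $n\to\infty$ through some set of integers.

\begin{condition}\label{cond}
Each $G_n$ is $d$-regular, and
\begin{enumerate}
\item for every $r$, the ball of radius $r$ is a tree for all but $o(n)$ centres (local tree structure);
\item $\limsup\sigma(G_n)\le\sigma$ (expansion).
\end{enumerate}
\end{condition}

By the Alon--Boppana bound, no value below $2\sqrt{d-1}$ is possible. The regular configuration model satisfies the condition in probability with this optimal value \cite{BDH}. It is convenient to measure expansion by the increasing function $\kappa$ of $\sigma$ defined by
\[
\sigma=\rho+\frac{d-1}{\rho},\qquad \sqrt{d-1}\le\rho<d-1,\qquad \kappa:=1+\rho .
\]
This is Kahale's bound \cite{Kahale} on the average degree of a small subgraph.

\subsection{Statement of results}

Define
\[
\Psi(y):=\PP(\Bin(d,y)\ge\Omega),\quad g(y):=\alpha+(1-\alpha)\Psi(y),\quad
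\alpha_c:=\max_{0\le y<1}\frac{y-\Psi(y)}{1-\Psi(y)} .
\]
Let $x=x(\alpha)$ be the least fixed point of $g$ in $[0,1]$. Then $0<\alpha_c<1$, and $x<1$ for $\alpha<\alpha_c$, while $x=1$ for $\alpha>\alpha_c$. In the regular case, Amini's formula reads
\begin{equation}\label{eq-formula}
\Phi_n(\alpha)\to x(\alpha),
\end{equation}
and Theorem 1 of \cite{Amini} proves it for the configuration model when $\alpha\ne\alpha_c$. Our first theorem is an exact dichotomy for weak stimuli, valid in every degree.

\begin{theorem}\label{thm-weak}
Let $2\le\Omega<d$.
\begin{enumerate}
\item If $\Omega\le\kappa$, some sequence satisfying Condition \ref{cond} has $\Phi_n(\alpha)\to1$ for every $\alpha>0$.
\item If $\Omega>\kappa$, there is $\alpha_0>0$ such that \eqref{eq-formula} holds for every $\alpha<\alpha_0$ and every sequence satisfying Condition \ref{cond}.
\end{enumerate}
\end{theorem}

For a general stimulus, the quorum is replaced by
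\[
b(\alpha):=\frac{\Omega-d\,x(\alpha)}{1-x(\alpha)} .
\]
If $b$ inputs of a neuron have fired and each of the others fires with probability $x$, then the expected number of fired inputs is $\Omega$.

\begin{theorem}\label{thm-main}
For every $\gamma\in(0,1)$ there is $d_0$ such that the following holds for all $d\ge d_0$, $2\le\Omega\le d/2$, $\sigma\in[2\sqrt{d-1},d)$ and $\alpha<\alpha_c$.
\begin{enumerate}
\item If $\kappa\ge(1+\gamma)b(\alpha)$, some sequence satisfying Condition \ref{cond} has $\Phi_n(\alpha)\to1$.
\item If $\kappa\le(1-\gamma)b(\alpha)$, then \eqref{eq-formula} holds for every sequence satisfying Condition \ref{cond}.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $\gamma\in(0,1)$, let $d$ be large in terms of $\gamma$, and let $\sigma=2\sqrt{d-1}$.
\begin{enumerate}
\item If $2\le\Omega\le(1-\gamma)d/\ln d$, some sequence satisfying Condition \ref{cond} has $\Phi_n(\alpha)\to1$ for some $\alpha<\alpha_c$.
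\item If $(1+\gamma)d/\ln d\le\Omega\le d/2$, then \eqref{eq-formula} holds for every $\alpha\ne\alpha_c$ and every sequence satisfying Condition \ref{cond}.
\end{enumerate}
\end{corollary}

The positive statements need no rate in the local tree structure, and they allow $o(n)$ vertices to lie on short cycles. Proposition \ref{prop-criterion} gives an explicit sufficient condition for \eqref{eq-formula} in every degree. We do not treat irregular degrees or the case $\alpha=\alpha_c$.

\subsection{Example}

Take $d=50$, the mean degree used in \cite{Amini}. The optimal value of $\sigma$ is $14$, and it gives $\kappa=8$. For $2\le\Omega\le8$, a network can therefore have the local structure and the limiting second singular value of the random network, and still be ignited by an arbitrarily weak stimulus. For $\Omega=15$, the experimental value quoted in \cite{TE}, Theorem \ref{thm-weak} shows that such a collapse of the critical stimulus is possible exactly when $\sigma\ge14+49/14=17.5$.

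\subsection{Organization of the paper}

Section \ref{sec-prelim} collects facts about $g$ and the spectral tools. In Section \ref{sec-examples} we construct the examples by hiding long layered subgraphs in an expander. In Section \ref{sec-valid} we reduce \eqref{eq-formula} to a deterministic stability property, derive that property from expansion, and deduce Corollary \ref{cor}.

\section{Preliminaries}\label{sec-prelim}

\subsection{The recursion on the tree}

If the ball of radius $t$ around $v$ is a tree, then $v$ has fired by time $t$ with probability $x_t:=g^{\circ(t+1)}(0)$, and $x_t\uparrow x$. Hence Condition \ref{cond} always gives
\begin{equation}\label{eq-lower}
\liminf\Phi_n(\alpha)\ge x(\alpha).
\end{equation}
In particular, \eqref{eq-formula} holds for $\alpha>\alpha_c$. Since
\[
\Psi'(y)=d\binom{d-1}{\Omega-1}y^{\Omega-1}(1-y)^{d-\Omega},
\]
the function $g$ is convex on $[0,y_0]$ and concave on $[y_0,1]$, where $y_0=(\Omega-1)/(d-1)$. Put $a(\alpha):=\Omega-d\,x(\alpha)$. This decreases to a limit $a_c$ as $\alpha\uparrow\alpha_c$.

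\begin{lemma}\label{lem-g}
\begin{enumerate}
\item If $\alpha<\alpha_c$, then $x<y_0$ and $g'(x)<1$. In particular, $0<a\le b\le\Omega$.
\item As $d\to\infty$, uniformly for $\sqrt d\le\Omega\le d/2$,
\begin{equation}\label{eq-ac}
a_c^2=(1+o(1))\,\Omega\,(1-\Omega/d)\ln(d^2/\Omega).
\end{equation}
In particular, $a_c^2/\Omega\to\infty$. In this range, for large $d$, we have $x\le2\alpha$ for all $\alpha<\alpha_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $g(y)\ge y$ on $[0,x]$, and $g(1)=1$. If $x\ge y_0$ or $g'(x)\ge1$, the convex-concave shape of $g$ gives $g(y)\ge y$ on $[x,1]$ too. This contradicts $\alpha<\alpha_c$.

For the second part, let $x_c=\lim_{\alpha\uparrow\alpha_c}x(\alpha)$, so that $\alpha_c\le x_c\le y_0<1/2$. At $\alpha=\alpha_c$ we have $g(y)\ge y$ everywhere, with equality at $x_c$. Thus $g'(x_c)=1$ and $\Psi'(x_c)\in[1,2]$. Also
\[
\Psi'(x_c)=\Psi'(y_0)e^{-(d-1)I},\qquad I=\int_{x_c}^{y_0}\frac{y_0-y}{y(1-y)}\,dy,
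\]
and $\Psi'(y_0)$ has order $d/\sqrt\Omega$ by Stirling's formula. So $(d-1)I=\ln(d/\sqrt\Omega)+O(1)$. Since $I\ge(y_0-x_c)^2/(2y_0)$, we get $y_0-x_c=o(y_0)$, and therefore
\[
I=(1+o(1))\frac{(y_0-x_c)^2}{2y_0(1-y_0)} .
\]
As $a_c=d(y_0-x_c)+O(1)$, this proves \eqref{eq-ac}.

Finally, for large $d$ we have $x\le(\Omega-2)/d$, so $\Psi'(y)/y$ increases on $(0,x]$. Hence $\Psi(x)\le x\Psi'(x)/2$, and $x=g(x)\le\alpha+xg'(x)/2\le\alpha+x/2$.
\end{proof}

\subsection{Spectral tools}

For a regular digraph $G$, let $\hat G$ be the bipartite graph on two copies of $V$ with adjacency matrix $\hat A=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$. Its second largest eigenvalue is $\sigma(G)$. Its edges correspond to those of $G$, and its cycles give closed trails of the underlying graph of $G$. If $G$ is $d$-regular, then $A-\frac dn\one\one^T$ has norm $\sigma(G)$. So the submatrix $A_U$ with rows and columns in $U\ne\emptyset$ satisfies
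\begin{equation}\label{eq-mix}
e(U,U)/|U|\le\|A_U\|\le\sigma(G)+d|U|/n .
\end{equation}
The following improvement is due to Kahale \cite{Kahale}. We include a proof, since we allow parallel edges.

\begin{lemma}\label{lem-kahale}
Assume Condition \ref{cond} and let $\kappa'>\kappa$. There is $\delta_0>0$ such that, for large $n$, every $U$ with $|U|\le\delta_0n$ has $e(U,U)\le\kappa'|U|$ and $\|A_U\|\le2\kappa'$.
\end{lemma}

\begin{proof}
The second bound follows from \eqref{eq-mix}, because $\sigma\le2\rho<2\kappa'$. For the first, fix $\rho_1\in(\rho,\kappa'-1)$ and put $\sigma_1=\rho_1+(d-1)/\rho_1>\sigma$. Suppose that $D:=e(U,U)/|U|>\kappa'$. The two copies of $U$ form a set $X$ that induces average degree $D$ in $\hat G$. For each edge leaving $X$, attach to $\hat G[X]$ the tree of non-backtracking walks that start with this edge. We obtain a $d$-regular graph, with adjacency operator $\tilde A$ and a covering map to $\hat G$.

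The function $f=\rho_1^{-\mathrm{dist}(\cdot,X)}$ is square summable, since $\rho_1^2>d-1$. It satisfies $\tilde Af=\sigma_1f$ outside $X$. Hence
\[
\langle f,(\tilde A-\sigma_1)f\rangle=|X|\Big(D+\frac{d-D}{\rho_1}-\sigma_1\Big)=|X|(D-1-\rho_1)\Big(1-\frac1{\rho_1}\Big)>0 .
\]
Set $f$ to zero beyond distance $R$ from $X$. This removes at most a fraction $\sum_{j>R}d(d-1)^{j-1}\rho_1^{-2j}$ of $\|f\|^2$. So for some $R$ independent of $U$ and $n$, the Rayleigh quotient is still at least $(\sigma+\sigma_1)/2$.

Assign to each vertex of $\hat G$ the $\ell^2$-norm of the truncated $f$ on its fibre. This preserves the norm. The lifts of an edge form a matching between two fibres, so by Cauchy--Schwarz the quadratic form does not decrease. The new function is supported on at most $d^{R+1}|X|$ vertices. Therefore $(\sigma+\sigma_1)/2\le\sigma(G_n)+d^{R+2}|U|/n$, which is false for small $\delta_0$ and large $n$.
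\end{proof}

The examples use two further results. The first combines Theorem 3.4, Lemma 3.5, the quadrature formula of Section 4.2 and Theorem 2.8 of \cite{MSS} (in the arXiv numbering). It is applied there with every $A_i=I$.

\begin{theorem}[Marcus, Spielman and Srivastava \cite{MSS}]\label{thm-mss}
Let $A_0,\dots,A_q$ be nonnegative $m\times m$ matrices, each with constant row and column sums, and let $w>0$. Let $K_i(w)$ be the largest solution $z$ of
\[
\frac1{m-1}\sum_s\frac z{z^2-s^2}=w,
\]
where $s$ runs over the $m-1$ singular values of $A_i$ on $\one^\perp$. Then there are permutation matrices $P_i,Q_i$ such that $A_0+\sum_{i=1}^qP_iA_iQ_i$ has norm at most $\sum_{i=0}^qK_i(w)-q/w$ on $\one^\perp$.
\end{theorem}

\begin{theorem}[Bordenave and Collins {\cite[Theorem 2]{BC}}]\label{thm-bc}
Fix real $m\times m$ matrices $M_0=M_0^T,M_1,\dots,M_q$. Let $S_1,\dots,S_q$ be independent uniform $N\times N$ permutation matrices. As $N\to\infty$, the norm of
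\[
M_0\otimes I+\sum_{i=1}^q\big(M_i\otimes S_i+M_i^T\otimes S_i^{-1}\big)
\]
on $\RR^m\otimes\one^\perp$ converges in probability to the norm of the same expression with the $S_i$ replaced by the generators of a free group in its regular representation.
\end{theorem}

\section{Proof of Theorems \ref{thm-weak} and \ref{thm-main}: the examples}\label{sec-examples}

We first show that a regular digraph of degree at most $\kappa$ and large girth can be hidden in an expander. Planting a gadget without harming the spectrum goes back to Kahale \cite{Kahale}; see \cite{MM} for a version with large girth. Here copies of the gadget must cover all the vertices.

Suppose that $G$ is obtained by adding edges to disjoint copies of $H$. Contract each copy to a point and keep all the added edges. Call a copy \emph{$R$-isolated} if the ball of radius $R$ around it in the contracted graph is a tree.

\begin{lemma}\label{lem-hide}
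Let $k$ be an integer with $2\le k\le\kappa$, and let $\epsilon>0$. There is $\ell$ with the following property. For every finite $k$-regular digraph $H$ of girth at least $\ell$, every $R$ and all large $N$, one can add edges to $N$ disjoint copies of $H$ to obtain a $d$-regular digraph $G$, without loops or parallel edges, in which $\sigma(G)\le\sigma+\epsilon$ and all but $\epsilon N$ copies are $R$-isolated.
\end{lemma}

\begin{proof}
Choose $\rho_1>\rho$ with $\sigma_1:=\rho_1+(d-1)/\rho_1<\sigma+\epsilon/2$, and put
\[
z=\rho_1+\frac{k-1}{\rho_1},\qquad w=\frac1{\rho_1-1/\rho_1}.
\]
Since $\rho_1>k-1\ge1$, we have $z>k$. Consider the resolvent $\mathcal R=(z-\hat A_H)^{-1}=\sum_{j\ge0}z^{-j-1}\hat A_H^j$. On the $k$-regular tree, $z$ minus the adjacency operator maps $\rho_1^{-\mathrm{dist}(\cdot,u)}$ to $(z-k/\rho_1)\one_{\{u\}}=\one_{\{u\}}/w$. The resolvent of the tree therefore has diagonal $w$. Comparing the two series gives $\mathcal R_{uu}=w+o(1)$ for all $u$. In this proof, $o(1)$ refers to $\ell\to\infty$ and is uniform in $H$.

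\emph{Completing one copy.} Let $H$ have $m\ge\ell$ vertices. Apply Theorem \ref{thm-mss} with $A_0=A_H$ and $A_1=\dots=A_{d-k}=I$, at the point
\[
w'=\frac1{2(m-1)}\Big(\mathrm{tr}\,\mathcal R-\frac{2z}{z^2-k^2}\Big)=w+o(1).
\]
Then $K_0(w')=z$, and $K_i(w')=\rho_1+o(1)$ for $i\ge1$. Since $\rho_1-1/w=1/\rho_1$, we can add edges to $H$ to get a $d$-regular digraph $H^+$ with
\[
\sigma(H^+)\le z+(d-k)/\rho_1+o(1)=\sigma_1+o(1).
\]

\emph{Lifting.} Let $G$ be the $N$-lift of $H^+$ in which the edges of $H$ are lifted by the identity, and each added edge by an independent uniform permutation. On functions that are constant on fibres, $G$ has the singular values of $H^+$. By Theorem \ref{thm-bc}, its norm on the orthogonal complement converges in probability to $\|\hat A_{H^*}\|$, where $H^*$ is the corresponding lift by the free group. Every added edge of $H^*$ is a bridge. So each component of $\hat H^*$ is a tree of blocks joined by bridges, where a block is a copy of a component of $\hat H$. Every vertex meets $d-k$ bridges.

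Root each component at a vertex, and let the \emph{entry} of a block be its vertex closest to the root. Define a positive function $f$ as follows. On a block with entry $u$, it is proportional to $\mathcal R_{\cdot\,u}$. Across a bridge, moving away from the root, it is divided by $\rho_1$. If $v$ is not an entry, then
\[
\hat A_{H^*}f(v)=\big(z+(d-k)/\rho_1\big)f(v)=\sigma_1f(v).
\]
At an entry $u$, the block contributes the factor $z-1/\mathcal R_{uu}$ in place of $z$, and at most one bridge contributes $\rho_1$ in place of $1/\rho_1$. Hence
\[
\hat A_{H^*}f(u)\le\big(\sigma_1+1/w-1/\mathcal R_{uu}\big)f(u).
\]
The Schur test gives $\|\hat A_{H^*}\|\le\sigma_1+o(1)$. Thus, if $\ell$ is large, $\sigma(G)\le\sigma+\epsilon$ with probability tending to $1$ as $N\to\infty$.

The contracted graph is the union of a fixed number of independent uniform permutations. It has a bounded expected number of cycles of each length, so the claim about isolated copies also holds with probability tending to $1$. Finally, $G$ has no loops or parallel edges if, for each ordered pair of vertices of $H$, at most $d+1$ permutations (one of which may be the identity) pairwise disagree everywhere. By the standard count of Latin rectangles, this has probability bounded away from $0$ as $N\to\infty$.
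\end{proof}

We now define the gadget. There are $k$-regular digraphs $H_0$ of arbitrarily large girth such that, with $W=|V(H_0)|$,
\begin{equation}\label{eq-H0}
e(P,Q)\le2k|P||Q|/W+3\sqrt{k|P||Q|}\qquad\text{for all }P,Q.
\end{equation}
Indeed, a random $2k$-regular graph has girth above any given constant with probability bounded away from $0$ \cite{Bol}. With high probability its nontrivial eigenvalues have modulus at most $2\sqrt{2k-1}+o(1)<3\sqrt k$ \cite{Fri}. Orient it along an Euler tour and use the expander mixing lemma.

The \emph{tube} of length $L$ has vertex set $V(H_0)\times\mathbb Z_L$, and an edge $(u,i)\to(v,i+1)$ for each edge $u\to v$ of $H_0$ and each $i$. Its \emph{layers} are the sets $V(H_0)\times\{i\}$, $0\le i<L$. It covers $H_0$, so it is $k$-regular and its girth is at least that of $H_0$.

For $j=2,3,\dots$, apply Lemma \ref{lem-hide} with $\epsilon=1/j$ and $R=j$ to the tube of length $L=j^{W+1}$ over an $H_0$ of girth at least $\max(\ell,j)$. We call the resulting digraphs the \emph{tube sequence} for $k$ and $\sigma$. It satisfies Condition \ref{cond}, because a cycle either consists of edges of one tube or gives a closed trail in the contracted graph.

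\begin{proof}[Proof of Theorem \ref{thm-weak}, part 1]
Take the tube sequence with $k=\Omega$. If a layer consists of seeds, then all later layers of its tube fire. So layer $i$ fails to fire completely with probability at most $(1-\alpha^W)^i$. Summing over $i$ gives $1-\Phi_n(\alpha)\le\alpha^{-W}/L$, which is at most $1/j$ once $j\ge1/\alpha$.
\end{proof}

When $k<\Omega$, a wave in a tube needs help from outside and can die. We show that waves die much more rarely than they are born.

\begin{proof}[Proof of Theorem \ref{thm-main}, part 1]
By Theorem \ref{thm-weak}, part 1, we may assume that $\Omega>\kappa>\sqrt d$. Put $k=\lfloor(1-\gamma/4)\kappa\rfloor$ and $\beta=\gamma/100$. Since $b\le(1-\gamma/2)\kappa$, for large $d$ we have
\[
b\le(1-\gamma/4)k,\qquad k^2\ge d/2,\qquad k\le(1-\gamma/4)d/2 .
\]
Let $\sigma_0=\rho_0+(d-1)/\rho_0$, where $\rho_0=\max(k-1,\sqrt{d-1})$. Then $\sigma_0\le\sigma$ and $\sigma_0\le k+2\sqrt d$. Take the tube sequence for $k$ and $\sigma_0$.

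Fix $t$ with $x_t\ge x-\beta k/d$, let $j>2t+2$, and consider a $j$-isolated tube. Call an added edge entering it \emph{active} if its tail has fired by time $t$. The directed walks of length at most $t$ ending at these tails form disjoint trees that avoid the tube. Thus the edges are active independently with probability $x_t$, and independently of the seeds in the tube.

Let $E_0$ be the set of seeds in layer $0$. Let $E_{i+1}$ consist of the vertices of layer $i+1$ that are seeds, or that receive at least $\Omega$ edges which are active or come from $E_i$. All these vertices fire. Call layer $i$ \emph{lit} if $|E_i|\ge(1-\beta)W$.

Suppose that layer $i$ is lit. Let $Q$ be the set of vertices of layer $i+1$ with more than $3\beta k$ tube inputs outside $E_i$. By \eqref{eq-H0},
\[
3\beta k|Q|\le2\beta k|Q|+3\sqrt{k\beta W|Q|},
\]
so $|Q|\le9W/(\beta k)\le\beta W/2$ for large $d$. Any other vertex of layer $i+1$ belongs to $E_{i+1}$ unless it receives fewer than $\Omega-(1-3\beta)k$ active edges. The expected number $(d-k)x_t$ of these edges exceeds this bound by at least
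\[
(1-x)(k-b)-4\beta k\ge\gamma k/8-4\beta k\ge8\beta k .
\]
By Chernoff's inequality, such a vertex is missed with probability at most $e^{-32\beta^2J}$, where $J=k^2/(dx)$. Given $E_i$, these events are independent. A union bound over the set of missed vertices shows that layer $i+1$ is unlit with probability at most $(2e^{-16\beta^3J})^W$.

By Lemma \ref{lem-g}, $J\ge a_c^2/\Omega\to\infty$ uniformly as $d\to\infty$, and $J\ge1/(2x)\ge1/(4\alpha)$. So for large $d$,
\[
2e^{-16\beta^3J}\le1/(8J)\le\alpha/2 .
\]
Whatever the past, a layer consists of seeds with probability $\alpha^W$. The probability $q_i$ that layer $i$ is unlit therefore satisfies
\[
q_{i+1}\le(1-\alpha^W)q_i+(\alpha/2)^W,\qquad\text{so}\qquad q_i\le(1-\alpha^W)^i+2^{-W}.
\]
Count all layers of the non-isolated tubes as unlit. The expected proportion of unlit layers is then at most $1/j+2^{-W}+\alpha^{-W}/L$, which tends to $0$ as $j\to\infty$.

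With high probability, then, the set $U$ of vertices that never fire has $|U|\le2\beta n$. Each vertex of $U$ has more than $d-\Omega\ge d/2$ inputs in $U$. If $U\ne\emptyset$, then \eqref{eq-mix} gives
\[
d/2<(1-\gamma/4)d/2+2\sqrt d+1+2\beta d,
\]
which is false for large $d$. So with high probability every vertex fires.
\end{proof}

\section{Proof of Theorems \ref{thm-weak} and \ref{thm-main}: the formula}\label{sec-valid}

In view of \eqref{eq-lower}, we have to exclude a cascade that starts from a rare event and develops over an unbounded time.

\subsection{From stability to the formula}

For $p:V\to[0,1]$, switch on each edge $u\to v$ independently with probability $p(u)$. Let $\Gamma p(v)$ be the probability that at least $\Omega$ edges entering $v$ are on, and put $Fp=\alpha+(1-\alpha)\Gamma p$.

Fix $\bar x\in(x,1)$, a finite set $\Lambda\subset[\bar x,1]$ containing $\bar x$ and $1$, and $\eta_0>0$. A \emph{barrier} for $S\subset V$ is a function $p:V\to\Lambda$ with
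\[
p=1\ \text{ on }S,\qquad p\ge\min(1,Fp+\eta_0)\ \text{ on }V.
\]
The constant $1$ is a barrier, and so is the minimum of two barriers. Hence $S$ has a least barrier $p^S$, which increases with $S$.

We call $(G_n)$ \emph{stable at $\alpha$} if $\bar x,\Lambda,\eta_0$ and $\delta,C>0$ can be chosen, independently of $n$, so that $g(y)<y$ on $(x,\bar x]$ and, for large $n$,
\begin{equation}\label{eq-stable}
|\{v:p^S(v)>\bar x\}|\le C|S|\qquad\text{whenever }|S|\le\delta n .
\end{equation}
The case $S=\emptyset$ then gives $g(\bar x)\le\bar x-\eta_0$.

\begin{proposition}\label{prop-stable}
If $(G_n)$ satisfies Condition \ref{cond} and is stable at $\alpha$, then \eqref{eq-formula} holds.
\end{proposition}

To prove this, we use a barrier to define, by a local rule, a set that should contain all fired vertices. Fix an integer $s\ge1$ and $0<\eta\le\eta_0/(4d)$ with $\bar x+2\eta\le1$. Let
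\[
\phi(y)=\min\{1,\ 2\eta+(1-\eta)y\}.
\]
This function is nondecreasing, concave and $(1-\eta)$-Lipschitz. It satisfies $\phi(y)\le y+2\eta$, and $\phi(y)=1$ for $y\ge1-\eta$. Given a barrier $p$, set $Y_0=p$ and
\[
Y_{i+1}(v)=\begin{cases}1&\text{if $v$ is a seed or }p(v)=1,\\ \Gamma(\phi\circ Y_i)(v)&\text{otherwise.}\end{cases}
\]
Call $v$ a \emph{leak} of $p$ if $Y_{s+1}(v)>Y_s(v)+\eta$. A vertex with $p(v)=1$ is never a leak.

Let $T(v)$ be the set of starting points of directed walks of length at most $s+1$ that end at $v$. Call $v$ \emph{good} if these walks all have different starting points. With $\Delta=d^{s+2}$, each $T(v)$ has at most $\Delta$ elements, and each vertex lies in at most $\Delta$ of these sets. Whether $v$ is a leak depends only on the restriction of $p$ to $T(v)$, and on which vertices of $T(v)\cap\{p<1\}$ are seeds.

The next lemma shows that leaks are doubly exponentially unlikely in $s$. Its use of slack to get a dimension-free bound is in the spirit of Talagrand's one-sided inequalities on the cube \cite{Tal}.

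\begin{lemma}\label{lem-leak}
Let $p$ be a fixed barrier.
\begin{enumerate}
\item If $p$ has no leak, then every vertex $v$ that fires has $Y_s(v)\ge1-\eta$.
\item A good vertex is a leak with probability at most
\[
\pi_s:=\exp\big(-\tfrac12\eta\eta_0(1-\eta)^{-s}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\{Y_s\ge1-\eta\}$ contains the seeds, and $\phi\circ Y_s=1$ on it. If $v$ has $\Omega$ inputs in this set, then $Y_{s+1}(v)=1$, so $v$ is in the set or is a leak. This proves the first part.

Let $v$ be good, and let $u_1,\dots,u_m$ be the vertices at depth $s$ in the tree of walks ending at $v$. Condition on the seeds at smaller depths. There is then a single function $f$ on $[0,1]^m$ such that
\[
Y_s(v)=f\big(p(u_1),\dots,p(u_m)\big),\qquad Y_{s+1}(v)=f\big(Y_1(u_1),\dots,Y_1(u_m)\big).
\]
As a function of any one coordinate, $f$ is a composition of $s$ maps $y\mapsto c+c'\phi(y)$ with $c'\in[0,1]$, one for each edge of the path to $v$. So in each coordinate it is nondecreasing, concave and $(1-\eta)^s$-Lipschitz.

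The variable $Z_i=Y_1(u_i)-p(u_i)\in[-1,1]$ depends only on whether $u_i$ is a seed, so the $Z_i$ are independent. If $p(u_i)=1$, then $Z_i=0$. Otherwise
\[
\EE Y_1(u_i)=F(\phi\circ p)(u_i)\le Fp(u_i)+2d\eta\le p(u_i)-\eta_0/2 .
\]
Since $e^y\le1+y+y^2$ for $|y|\le1$, in both cases $\EE e^{\lambda Z_i}\le1$ for $0\le\lambda\le\eta_0/2$.

Change the arguments of $f$ from $p(u_i)$ to $Y_1(u_i)$ one at a time. Concavity gives
\[
Y_{s+1}(v)-Y_s(v)\le\sum_ic_iZ_i,
\]
where $c_i\in[0,(1-\eta)^s]$ is a one-sided partial derivative that depends only on $Z_1,\dots,Z_{i-1}$. Successive conditioning yields
\[
\EE\exp\Big(\tfrac12\eta_0(1-\eta)^{-s}\sum_ic_iZ_i\Big)\le1,
\]
and Markov's inequality proves the second part.
\end{proof}

Since $s$ is fixed, a given barrier may have linearly many leaks. We repair them one by one and count the possible histories, as in the fingerprint argument of Kleitman and Winston \cite{KW} and the witness argument of Moser and Tardos \cite{MT}.

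\begin{proof}[Proof of Proposition \ref{prop-stable}]
Fix $\eta$. Take $s$ so large that $e|\Lambda|\Delta^4\pi_s\le1/2$ and $2/\Delta^2\le\delta$, and put $m=\lceil n/\Delta^3\rceil$.

Initially, let $S$ be the set of the $o(n)$ vertices that are not good, and mark every vertex. At each step, unmark the first marked vertex $v$ in a fixed order, and test whether it is a leak of $p^S$. If it is, add $T(v)$ to $S$, and mark every $v'$ for which this changes $p^S$ on $T(v')$. Stop when no vertex is marked, or when $m$ tests have been positive. For large $n$, we have $|S|\le2n/\Delta^2\le\delta n$ throughout.

Each value $p^S(u)$ changes at most $|\Lambda|-1$ times, and each change marks at most $\Delta$ vertices. So there are at most $n|\Lambda|\Delta$ tests. Suppose that we prescribe the positions of $m$ positive tests in the sequence of tests. This determines the run, and in particular the vertex $v_i$ and the set $S_i$ used in the $i$th positive test. The event that $v_i$ is a leak of $p^{S_i}$ depends only on the seeds in $T(v_i)\setminus S_i$. These sets are disjoint, so the $m$ events are independent. Each has probability at most $\pi_s$, by Lemma \ref{lem-leak} and because $S_i$ contains all vertices that are not good. Hence the probability of reaching $m$ positive tests is at most
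\[
\binom{n|\Lambda|\Delta}{m}\pi_s^m\le\big(e|\Lambda|\Delta^4\pi_s\big)^m\le2^{-m}.
\]

Otherwise the run ends with no marked vertex. A positive test at $v$ changes $p^S(v)$ and so marks $v$ again. Thus the last test of each $v$ was negative, and $p^S$ has not changed on $T(v)$ since then. So the final barrier $p^S$ has no leak.

Let $\bar Y_i$ be the variables built from the constant barrier $\bar x$. By \eqref{eq-stable}, the variables $Y_s(v)$ built from $p^S$ agree with $\bar Y_s(v)$ for all but $\Delta C|S|\le2Cn/\Delta$ vertices. By Lemma \ref{lem-leak}, the number of fired vertices is at most
\[
\frac1{1-\eta}\sum_v\bar Y_s(v)+\frac{2Cn}\Delta .
\]
For good $v$, independence on the tree gives $\EE\bar Y_s(v)\le\mu_s$, where $\mu_0=\bar x$ and $\mu_{i+1}=g(\mu_i+2\eta)$. Therefore
\[
\limsup\Phi_n(\alpha)\le\frac{\mu_s}{1-\eta}+\frac{2C}\Delta .
\]
Since $\mu_1\le g(\bar x)+2d\eta\le\bar x$, the sequence $\mu_s$ decreases to a fixed point of $g(\cdot+2\eta)$ in $[0,\bar x]$. As $\eta\to0$, this limit tends to $x$, the only fixed point of $g$ in $[0,\bar x]$. Letting $s\to\infty$ and then $\eta\to0$, and using \eqref{eq-lower}, we obtain \eqref{eq-formula}.
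\end{proof}

\subsection{From expansion to stability}

\begin{proof}[Proof of Theorem \ref{thm-weak}, part 2]
Choose $\kappa'$ and an integer $M\ge2$ with $\kappa<\kappa'<\Omega-1/M$, and take $\delta_0$ from Lemma \ref{lem-kahale}. Put $\alpha_0=1/(8d^2(2d)^{2M})$ and let $\alpha<\alpha_0$.

Given $S$, start with $U=S$. As long as possible, add to $U$ a set $P\subset V\setminus U$ with $1\le|P|\le M$ and $e(U\cup P,P)\ge(\Omega-1/M)|P|$. At every stage,
\[
e(U,U)\ge(\Omega-1/M)(|U|-|S|).
\]
While $|U|\le\delta_0n$, Lemma \ref{lem-kahale} gives $|U|\le C_1|S|$ for a constant $C_1\ge1$. Since $U$ grows by at most $M$ vertices at a time, this bound holds to the end if $|S|\le\delta_0n/(2C_1)$ and $n$ is large.

At the end, no vertex outside $U$ has $\Omega$ inputs in $U$. Call such a vertex \emph{vulnerable} if it has $\Omega-1$ inputs in $U$. The vulnerable vertices contain no directed cycle of length at most $M$ and no directed path with $M$ vertices, since either could have been added. Let $\tau(v)<M$ be the largest number of vertices in a directed walk of vulnerable vertices ending at $v$, with $\tau(v)=0$ if $v$ is not vulnerable. Define
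\[
p=1\ \text{ on }U,\qquad p(v)=2\alpha(2d)^{\tau(v)}\ \text{ for }v\notin U .
\]
If $v\notin U$ is not vulnerable, it needs at least two inputs from outside $U$, so
\[
Fp(v)\le\alpha+d^2\big(2\alpha(2d)^M\big)^2\le3\alpha/2=p(v)-\alpha/2 .
\]
If $v$ is vulnerable, its inputs $u\notin U$ have $p(u)\le p(v)/(2d)$. So $Fp(v)\le\alpha+p(v)/2\le p(v)-\alpha/2$.

Thus $p$ is a barrier for $S$, with $\bar x=2\alpha$, $\eta_0=\alpha/2$ and $\Lambda=\{2\alpha(2d)^i:0\le i<M\}\cup\{1\}$. It exceeds $\bar x$ at no more than $(d+1)|U|$ vertices, which proves \eqref{eq-stable}. Finally, $g(2\alpha)\le3\alpha/2$ and $2\alpha\le y_0$. So $x<\bar x$, and $g(y)<y$ on $(x,\bar x]$ by convexity. Proposition \ref{prop-stable} applies.
\end{proof}

For larger stimuli we use Hoeffding's comparison theorem \cite[Theorem 4]{Hoe}. It states that a sum of $d$ independent Bernoulli variables with total mean $dy\le\Omega-1$ is at least $\Omega$ with probability at most $\Psi(y)$.

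\begin{proposition}\label{prop-criterion}
Let $2\le\Omega<d$ and $\alpha<\alpha_c$. Suppose that for some $y$ with $x<y\le(\Omega-1)/d$,
\begin{equation}\label{eq-criterion}
\kappa<\frac{d(y-x)}{1-x}\cdot\frac{1-2\Psi(y)}{1+2\Psi(y)} .
\end{equation}
Then \eqref{eq-formula} holds for every sequence satisfying Condition \ref{cond}.
\end{proposition}

\begin{proof}
Put $\theta=\Psi(y)<1/2$, and note that
\[
\frac{g(y)-g(x)}{1-x}=\frac{\Psi(y)-\Psi(x)}{1-\Psi(x)}<\theta .
\]
Since $g'(x)<1$, we can choose $\bar x\in(x,y)$ and $\kappa'>\kappa$ so that $g$ lies below the diagonal on $(x,\bar x]$, and
\[
g(y)-g(\bar x)\le\theta(1-\bar x),\qquad B:=\frac{d(y-\bar x)}{1-\bar x}>\kappa'\,\frac{1+2\theta}{1-2\theta}.
\]
Take $\delta_0$ from Lemma \ref{lem-kahale}. Let $\Lambda$ be an arithmetic progression from $\bar x$ to $1$ with step $\eta_0\le(\bar x-g(\bar x))/2$.

Given $S$, start with $p=1$ on $S$ and $p=\bar x$ elsewhere. As long as some $v$ has $p(v)<\min(1,Fp(v)+\eta_0)$, raise $p(v)$ by $\eta_0$. The procedure ends with a barrier for $S$. At any stage, let
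\[
h=\frac{p-\bar x}{1-\bar x},\qquad D=\{h>0\},\qquad U=S\cup\{v\in D:Ah(v)>B\}.
\]
Every $v\in D\setminus S$ has been raised, and $Fp$ only increases. Hence
\[
p(v)-\bar x\le Fp(v)+2\eta_0-\bar x\le Fp(v)-g(\bar x).
\]
For $v\in D\setminus U$, the average of $p$ over the inputs of $v$ is $y_v=\bar x+(y-\bar x)Ah(v)/B\le y$. Hoeffding's theorem gives $Fp(v)\le g(y_v)$, and $g$ is convex on $[\bar x,y]$. It follows that
\begin{equation}\label{eq-weak}
h(v)\le\frac{g(y)-g(\bar x)}{1-\bar x}\cdot\frac{Ah(v)}B\le\frac\theta B\,Ah(v)\qquad(v\in D\setminus U).
\end{equation}

Suppose that $|D|\le\delta_0n$, and let $h'=h\one_{D\setminus U}$, so that $h\le\one_U+h'$. Since $\|A_D\|\le2\kappa'\le2B$, inequality \eqref{eq-weak} gives $\|h'\|\le2\theta(\sqrt{|U|}+\|h'\|)$. That is,
\[
\|h'\|\le\frac{2\theta}{1-2\theta}\sqrt{|U|}.
\]
Using both bounds of Lemma \ref{lem-kahale}, we get
\[
B(|U|-|S|)\le\langle\one_U,Ah\rangle\le\kappa'|U|+2\kappa'\sqrt{|U|}\,\|h'\|\le\kappa'\,\frac{1+2\theta}{1-2\theta}\,|U| .
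\]
By the choice of $\bar x$ and $\kappa'$, the size of $U$ is at most a constant times $|S|$. As $h\ge\eta_0$ on $D$, we conclude that $|D|\le|U|+\|h'\|^2/\eta_0^2\le C|S|$ for a constant $C\ge1$.

The set $D$ gains at most one vertex per step. So if $|S|\le\delta_0n/(2C)$ and $n$ is large, this bound holds to the end. This proves \eqref{eq-stable}, and Proposition \ref{prop-stable} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}, part 2]
We have $\Omega\ge b>\kappa>\sqrt d$, so Lemma \ref{lem-g} applies. Define $y$ by $dy=\Omega-\gamma a/2$. Since $a\ge a_c\to\infty$, we have $x<y\le(\Omega-1)/d$ for large $d$. By Chebyshev's inequality, $\Psi(y)\le4\Omega/(\gamma a_c)^2\to0$ uniformly. As $d(y-x)/(1-x)=(1-\gamma/2)b$, inequality \eqref{eq-criterion} holds for large $d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $\kappa^2=(1+o(1))d$. For the first part, Theorem \ref{thm-weak} lets us assume that $\Omega>\kappa$. We have $x\le\Omega/d=o(1)$, and $\Omega\ln(d^2/\Omega)$ increases with $\Omega$. So \eqref{eq-ac} gives
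\[
\lim_{\alpha\uparrow\alpha_c}b(\alpha)^2\le(1-\gamma+o(1))d .
\]
For $\alpha$ close to $\alpha_c$, part 1 of Theorem \ref{thm-main} applies with $\gamma/4$ in place of $\gamma$.

For the second part, $\Omega(1-\Omega/d)$ increases on $[0,d/2]$. So for all $\alpha<\alpha_c$,
\[
b(\alpha)^2\ge a_c^2\ge(1-o(1))\,\Omega(1-\Omega/d)\ln d\ge(1+\gamma-o(1))d .
\]
Part 2 of Theorem \ref{thm-main} applies with $\gamma/4$ in place of $\gamma$. The case $\alpha>\alpha_c$ follows from \eqref{eq-lower}.
\end{proof}

\footnotesize
\begin{thebibliography}{99}

\bibitem{Amini} H. Amini. Bootstrap percolation in living neural networks. \emph{J. Stat. Phys.} 141 (2010). Preprint: On bootstrap percolation in living neural networks, arXiv, October 2009.

\bibitem{ACM} H. Amini, R. Cont and A. Minca. Resilience to contagion in financial networks. \emph{Math. Finance} 26 (2016).

\bibitem{BPP} J. Balogh, Y. Peres and G. Pete. Bootstrap percolation on infinite trees and non-amenable groups. \emph{Combin. Probab. Comput.} 15 (2006).

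\bibitem{BP} J. Balogh and B. Pittel. Bootstrap percolation on the random regular graph. \emph{Random Structures Algorithms} 30 (2007).

\bibitem{Bol} B. Bollob\'as. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. \emph{European J. Combin.} 1 (1980).

\bibitem{BC} C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. \emph{Ann. of Math.} 190 (2019). arXiv:1801.00876.

\bibitem{BSMT} I. Breskin, J. Soriano, E. Moses and T. Tlusty. Percolation in living neural networks. \emph{Phys. Rev. Lett.} 97 (2006).

\bibitem{BDH} G. Brito, I. Dumitriu and K. D. Harris. Spectral gap in random bipartite biregular graphs and applications. \emph{Combin. Probab. Comput.} 31 (2022).

\bibitem{Cohen} O. Cohen, A. Keselman, E. Moses, M. Rodr\'iguez Mart\'inez, J. Soriano and T. Tlusty. Quorum percolation in living neural networks. \emph{Europhys. Lett.} 89 (2010).

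\bibitem{CFKR} A. Coja-Oghlan, U. Feige, M. Krivelevich and D. Reichman. Contagious sets in expanders. arXiv:1306.2465.

\bibitem{DMP} N. Detering, T. Meyer-Brandis and K. Panagiotou. Bootstrap percolation in directed and inhomogeneous random graphs. arXiv:1511.07993.

\bibitem{DPS} S. Dhara, M. Pandey and L. J. Schulman. Cascade surviving cores via local limits. arXiv:2609.16242.

\bibitem{Fri} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195 (2008).

\bibitem{Hoe} W. Hoeffding. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 27 (1956).

\bibitem{Kahale} N. Kahale. Eigenvalues and expansion of regular graphs. \emph{J. ACM} 42 (1995).

\bibitem{KW} D. Kleitman and K. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.} 41 (1982).

\bibitem{KLS} M. Krivelevich, E. Lubetzky and B. Sudakov. Asymptotics in percolation on high-girth expanders. arXiv:1803.11553.

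\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. \emph{SIAM J. Comput.} 47 (2018). arXiv:1505.08010.

\bibitem{MM} T. McKenzie and S. Mohanty. High-girth near-Ramanujan graphs with lossy vertex expansion. \emph{Proc. ICALP} (2021).

\bibitem{MT} R. Moser and G. Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM} 57 (2010).

\bibitem{Tal} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81 (1995).

\bibitem{TE} T. Tlusty and J.-P. Eckmann. Remarks on bootstrap percolation in metric networks. \emph{J. Phys. A} 42 (2009). arXiv:0902.3384.

\bibitem{Zeh} A. N. Zehmakan. Target set in threshold models. arXiv:1905.06896.

\end{thebibliography}

\end{document}
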